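# The Price of Negligibility: Sharp Approximation Bounds for Big-Stepped Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

This work measures what is lost when a probability distribution on a finite set is replaced by a big-stepped one, in which each state outweighs all strictly less probable states together, ties being allowed. We show that every distribution $p$ has a big-stepped approximation $q$ with $q(s)\ge p(s)^4$ for all states, and one whose cross-entropy is at most $e$ times the entropy of $p$. Both constants are optimal. On $n$ states, the worst-case Kullback–Leibler divergence from the class is $(\frac12+o(1))\ln n$. These three results extend, with optimal constants, to partial orderings of states of any fixed width. For complete orderings, we also find the optimal asymptotic trade-off between the entropy term and the $\ln n$ term. The guarantees concern the logarithms of the probabilities of states. No uniform approximation of the probabilities of events is possible.

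## 1 Introduction

Big-stepped probabilities appeared in the nineties as a way of reconciling default reasoning with standard probability (Snow 1999, Benferhat et al. 1999). In their original, linear form, each state is more probable than the union of all the following ones. Dubois and Fargier (2004) showed that imposing order-of-magnitude axioms on a comparative probability leaves essentially no other choice. They also showed that a weaker axiom, Compatibility with Order of Magnitude (COM), characterizes a wider class where states may be tied. The corresponding confidence relation is the leximax refinement of a possibility ordering. Its level cuts are stable sets in the sense of Leitgeb (2014).

A common objection to these models is that actual probabilities are seldom big-stepped. Several transformations have therefore been proposed. Darwiche and Goldszmidt (1994) round probabilities to powers of a fixed number and evaluate the result experimentally. Benferhat et al. (2003) group observed states so as to obtain big steps. The closest work is that of Giang and Shenoy (1999). They extract a ranking from $p$ by cutting wherever a state outweighs all the following ones, and they turn any ranking into a big-stepped probability with ties. This round trip can lose a great deal. It maps $(\frac12,\frac14,\dots,2^{1-n},2^{1-n})$, whose entropy is bounded, to the uniform distribution. To our knowledge, no approximation guarantee for the class has been given.

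This paper asks how much relaxing the order-of-magnitude axioms into COM actually buys. Without ties, the logarithmic loss can be exponential in the entropy. With ties, it is at most $e$ times the entropy, whatever the number of states.

The reason is that big-stepped probabilities encode strategies for *online bidding*, where one submits bids until an unknown target is reached and pays their sum. The optimal deterministic and randomized ratios for that problem are $4$ and $e$ (Chrobak et al. 2008). Bernstein et al. (2002) found the deterministic ratio $(d+1)^{1+1/d}/d$ for the related problem of scheduling contract algorithms on $d$ processors. We borrow from this literature the randomly shifted geometric sequence and the use of heavy-tailed targets in lower bounds, ideas that go back to linear search (Beck and Newman 1970). All the scheduling inequalities we need are proved below.

Section 2 presents the setting. Section 3 constructs the approximations. Section 4 shows that their constants cannot be improved and determines the worst-case divergence.

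## 2 A Setting for Qualitative Approximation

### 2.1 Big-Stepped and $d$-Stepped Probabilities

Let $S$ be a set of $n\ge2$ states. Lower-case letters denote distributions and capitals the corresponding measures. The distribution $p$ to be approximated is strictly positive.

**Definition 1** *A distribution $q$ is* big-stepped *iff $q(s)>Q(\{s':q(s')<q(s)\})$ whenever $q(s)>0$. Its* levels *are the classes of equiprobable non-null states. It is* linear *iff its levels are singletons.*

Let $L_1,\dots,L_m$ be the levels, let $v_1>\dots>v_m$ be the probabilities of their states, and put $v_0=1$. Then
$$|L_j|\le v_{j-1}/v_j,\qquad v_j\le 2^{-(j-1)}. \tag{1}$$
The first inequality is immediate. For the second, the mass after $L_j$ is less than $Q(L_j)$, so the remaining mass at least halves at each level.

Orders of magnitude may also be only partially ordered, as in Halpern (1997).

**Definition 2** *A strictly positive distribution is* $d$-stepped *iff $S$ can be partitioned into at most $d$ parts, conditionally on each of which it is big-stepped.*

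By Dilworth's theorem, this is the COM condition for a partial preorder with no $d+1$ pairwise incomparable states: equivalent states are equiprobable, and each state outweighs the set of states strictly below it. A 1-stepped distribution is big-stepped. A $d$-stepped distribution is a mixture of $d$ big-stepped ones, and our lower bounds hold for all such mixtures.

We say that $q$ is *faithful* to $p$ iff $p(s)\ge p(s')$ implies $q(s)\ge q(s')$.

### 2.2 Measuring the Loss

The order of magnitude of a state is measured by its surprise $\kappa_q(s)=-\ln q(s)$. For $\alpha\ge1$, put
$$\|\kappa_q\|_\alpha=\Big(\sum_s p(s)\kappa_q(s)^\alpha\Big)^{1/\alpha}.$$
Thus $\|\kappa_q\|_1$ is the cross-entropy $H(p,q)$, and $\|\kappa_p\|_1$ is the entropy $H(p)$. Their difference is the Kullback–Leibler divergence. We write
$$B_d(p)=\inf\{H(p,q): q\text{ is $d$-stepped}\}.$$

Our first result explains why ties are needed, and why we work with logarithms.

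**Proposition 1**

*(i) If $p$ is uniform, every linear big-stepped $q$ has $H(p,q)\ge\frac{n-1}{2}\ln2$, whereas $H(p)=\ln n$.*

*(ii) For all $d$ and $\varepsilon>0$, there is a distribution $p$ on some finite set such that every mixture $q$ of $d$ big-stepped distributions has an event $A$ with $P(A)>1-\varepsilon$ and $Q(A)<\varepsilon$.*

*Proof.* Part (i) follows from (1).

For (ii), take $m$ disjoint blocks of sizes $k^2,k^4,\dots,k^{2m}$, and spread mass $1/m$ uniformly on each. Suppose first that $q$ is big-stepped. Let $T$ be the set of states with $q(s)\ge1/k$, so that $|T|\le k$. Let $L$ be the first level outside $T$, or $\emptyset$ if there is none. The states outside $T\cup L$ have total $Q$-mass less than $1/k$.

At most one block has size strictly between $|L|/k$ and $k|L|$. Form $A$ by deleting from $S$ that block, the set $T$, and the states of $L$ lying in blocks of size at least $k|L|$. Then $P(A)\ge1-1/m-2/k$. Since $|A\cap L|\le m|L|/k$, we also have $Q(A)\le(m+1)/k$.

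For a mixture, intersect the $d$ events obtained from its components. Choose $m$ large, and then $k$ large. ∎

## 3 Constructing Big-Stepped Approximations

### 3.1 Rounding Orders of Magnitude

Define
$$c_d=\min_{r>1}\frac{r^{d+1}}{r^d-1}=\frac{(d+1)^{1+1/d}}{d},\qquad 
C(d,\alpha)=\min_{r>1}\frac{r^d}{r^d-1}\left(\frac{r^\alpha-1}{\alpha\ln r}\right)^{1/\alpha}.$$

| $d$ | 1 | 2 | 3 |
|---|---|---|---|
| $c_d$ | $4$ | $\approx2.598$ | $\approx2.117$ |
| $C(d,1)$ | $e$ | $\approx1.917$ | $\approx1.641$ |

**Theorem 1** *Let $d\ge1$ and $\alpha\ge1$. Every $p$ admits:*

*(a) a faithful $d$-stepped $q$ with $q(s)\ge p(s)^{c_d}$ for all $s$;*

*(b) a faithful $d$-stepped $q$ with $\|\kappa_q\|_\alpha\le C(d,\alpha)\|\kappa_p\|_\alpha$.*

*In particular, $B_1(p)\le e\,H(p)$.*

*Proof.* Fix $r>1$ and $\theta\in[0,1)$. For $j\in\mathbb Z$, put
$$x_j=r^{j+\theta},\qquad t_j=\lambda x_j,\qquad\text{where }\lambda=\frac{r^d}{r^d-1}.$$
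Then $t_j-t_{j-d}=x_j$. Let $L_j=\{s:x_{j-1}<\kappa_p(s)\le x_j\}$, and give each $s\in L_j$ the weight
$$w(s)=e^{-t_j}=e^{-t_{j-d}}e^{-x_j}\le e^{-t_{j-d}}p(s).$$

If $L_j\ne\emptyset$, the total weight of the sets $L_i$ with $i\ge j+d$ is at most
$$e^{-t_j}P\Big(\bigcup_{i\ge j+d}L_i\Big)<e^{-t_j}.$$
Grouping the $L_j$ by the residue of $j$ modulo $d$ shows that the normalization $q$ of $w$ is $d$-stepped. It is clearly faithful. Since $w\le p$, normalizing can only increase the weights. Hence $\kappa_q(s)\le\lambda x_j$ for $s\in L_j$.

As $x_j<r\kappa_p(s)$, the choice $r=(d+1)^{1/d}$ gives (a). If $\theta$ is uniformly distributed, then for each $s$ the ratio $x_j/\kappa_p(s)$ is distributed as $r^\theta$. So the mean of $\|\kappa_q\|_\alpha^\alpha$ is at most
$$\lambda^\alpha\,\frac{r^\alpha-1}{\alpha\ln r}\,\|\kappa_p\|_\alpha^\alpha .$$
With the optimal $r$, some $\theta$ gives (b). ∎

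These bounds have no additive term, so they survive the chain rule. In a Bayesian network with positive tables, replace every local conditional distribution by a big-stepped one. The choice (a) gives a joint distribution with $q\ge p^4$, and the choice (b) gives $H(p,q)\le eH(p)$, whatever the number of variables. The joint distribution itself need not be big-stepped.

### 3.2 Purely Ordinal Approximations

The numerical values of $p$ are hardly needed. Define the *rank* of a state by
$$\rho(s)=|\{s':p(s')\ge p(s)\}|,\qquad\text{so that}\qquad \ln\rho(s)\le\min(\kappa_p(s),\ln n).$$

**Definition 3** *A* track *is a finite sequence $0=t_0\le t_1\le\dots\le t_m$. Its* steps *are the pairs $(t_{j-1},t_j)$, of* length *$t_j-t_{j-1}$ and* end *$t_j$. A* $d$-schedule *is a family of $d$ tracks. For $u\ge0$, $\tau(u)$ is the earliest end of a step of length at least $u$, or $\infty$ if there is none.*

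**Lemma 1** *Take a $d$-schedule with $\tau(\ln n)<\infty$. The distribution $q$ proportional to $e^{-\tau(\ln\rho(s))}$ is $d$-stepped and faithful, and*
$$\kappa_q(s)\le\tau(\ln\rho(s))+\ln(2d).$$

*Proof.* Faithfulness holds because $\tau$ is nondecreasing. Group the states by the value $b=\tau(\ln\rho(s))$. The largest rank $\rho$ in a group is the number of states in this group and in those with smaller $b$. Some step of length at least $\ln\rho$ ends at $b$. Assign the group to the track of such a step.

Suppose a track receives groups of sizes $n_1,\dots,n_m$, with values $b_1<\dots<b_m$. Then
$$n_1\le e^{b_1},\qquad n_j+1\le e^{b_j-b_{j-1}}\quad(j\ge2).$$
We use a backward induction, as in Giang and Shenoy (1999). Put $Z_j=\sum_{i>j}n_ie^{-b_i}$, so that $Z_m=0$. If $j\ge2$ and $Z_j<e^{-b_j}$, then
$$Z_{j-1}<(n_j+1)e^{-b_j}\le e^{-b_{j-1}}.$$
So the weights on this track are big-stepped, and their sum is less than $(n_1+1)e^{-b_1}\le2$. The normalizing constant is therefore at most $2d$. ∎

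**Corollary 1** *There is a $d$-stepped $q$, depending only on the ordering of the states, such that $q\ge p^{c_d}/(2d)$ for every $p$ inducing this ordering.*

*Proof.* Take the numbers $t_j$ used for Theorem 1(a), with $\theta=0$ and $j$ in a sufficiently large finite range. Distribute them among $d$ tracks by residue, and begin each track with a step of length zero. Then $\tau(u)\le c_du$ for every $u=\ln\rho(s)$. Apply Lemma 1. ∎

### 3.3 The Best Approximation

For $d=1$, the optimal loss can be computed exactly. Order the states so that $p(s_1)\ge\dots\ge p(s_n)$, and put $R_i=\sum_{j>i}p(s_j)$.

**Proposition 2** *$B_1(p)$ is the length of a shortest path from $0$ to $n$ in the graph whose arcs $i\to j$, for $i<j$, have length*
$$(R_i-R_j)\ln\frac{j-i}{h}-R_j\ln(1-h),\qquad h=\max\Big(1-\frac{R_j}{R_i},\ \frac{j-i}{j-i+1}\Big),$$
*with $0\ln0=0$. It can thus be computed in $O(n^2)$ operations.*

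*Proof.* Sorting the values of $q$ like those of $p$ does not increase $H(p,q)$, so the levels may be taken to be intervals. For a level $\{s_{i+1},\dots,s_j\}$, let $h$ be its $Q$-probability conditional on $\{s_{i+1},\dots,s_n\}$. The last level has $h=1$. For the others, the big-step condition is exactly $h>(j-i)/(j-i+1)$.

By the chain rule, $H(p,q)$ is the sum of the displayed terms over the levels. Each term is convex in its own variable $h$, with unconstrained minimum at $1-R_j/R_i$. ∎

## 4 Characterizing the Worst-Case Loss

### 4.1 Schedules Induced by Big-Stepped Probabilities

Lemma 1 has an asymptotic converse.

**Lemma 2** *Let $U$ be a random variable with values in $(0,1]$. Let $\alpha\ge1$, and let $V$ be the infimum of $\mathbb E\,\tau(U)^\alpha$ over $d$-schedules. For every $\varepsilon>0$ and all large $n$, there is a distribution $p$ on at most $n$ states such that*
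$$\|\kappa_p\|_\alpha^\alpha\le(\mathbb E\,U^\alpha+\varepsilon)(\ln n)^\alpha,\qquad \|\kappa_q\|_\alpha^\alpha\ge(V-\varepsilon)(\ln n)^\alpha$$
*for every mixture $q$ of $d$ big-stepped distributions.*

*Proof.* Put $N=\ln n$. Round $U$ up to a multiple of $1/m$. This does not decrease $V$, and for large $m$ it increases $\mathbb E\,U^\alpha$ by less than $\varepsilon/2$. So assume that $U$ takes at most $m$ values $u_i>0$, with probabilities $\nu_i>0$.

Take disjoint blocks of sizes $n_i=\lfloor n^{u_i}/m\rfloor$, and spread mass $\nu_i$ uniformly on block $i$. On this block $\kappa_p=Nu_i+O(1)$, which gives the first inequality.

Let $q$ be a mixture. A single step of length 1 shows that $V\le1$, so we may assume $\|\kappa_q\|_\alpha\le N$. Fix $\eta\in(0,1)$, and let $z_i$ be the $\lceil\eta n_i\rceil$-th smallest value of $\kappa_q$ on block $i$. Then
$$\|\kappa_q\|_\alpha^\alpha\ge(1-\eta)\sum_i\nu_iz_i^\alpha. \tag{2}$$
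In particular $z_i=O(N)$, uniformly in $q$.

Each component of the mixture defines a track, by $t_j=-\ln v_j$. By (1), the step ending at $t_j$ has length at least $\ln|L_j|$, and at most $1+2z$ steps of the track end by time $z$.

At least $\eta n_i$ states have $q(s)\ge e^{-z_i}$. Each has probability at least $e^{-z_i}$ under some component. So these states are covered by at most $d(1+2z_i)$ levels whose steps end by time $z_i$. For large $n$, one of these levels has size at least
$$\frac{\eta n_i}{d(1+2z_i)}\ge n^{(1-\eta)u_i}.$$
Hence $\tau((1-\eta)Nu_i)\le z_i$ for all $i$. Dividing all times by $(1-\eta)N$ gives
$$\sum_i\nu_iz_i^\alpha\ge(1-\eta)^\alpha N^\alpha V.$$
Combine this with (2) and take $\eta$ small. ∎

To evaluate a schedule, list its steps of positive length by increasing end, longest first in case of ties. Keep those that are longer than all their predecessors. We call them the *records* $(a_j,b_j)$. Their lengths $x_j=b_j-a_j$ and their ends $b_j$ increase strictly. With $x_0=0$, we have $\tau(u)=b_j$ for $x_{j-1}<u\le x_j$.

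### 4.2 Optimality of the Exponents

**Theorem 2** *For every $d$ and $\alpha\ge1$, the constants $c_d$ and $C(d,\alpha)$ are the smallest for which Theorem 1 holds on all finite sets. This remains true if $q$ may be any mixture of $d$ big-stepped distributions, faithful or not, and if a constant may be added to the bound on $\kappa_q$ or $\|\kappa_q\|_\alpha$.*

The proof rests on one inequality. For $g,W>0$, put
$$\varphi(g)=e^{\alpha g}-1,\qquad\psi(W)=(1-e^{-W})^{-\alpha}.$$
The function $\varphi(g)\psi(dg)/g$ tends to infinity at both ends of $(0,\infty)$. Let $K$ be its minimum, attained at $g_0$. Substituting $r=e^g$ shows that $K=\alpha\,C(d,\alpha)^\alpha$. Put $k=-\varphi(g_0)\psi'(dg_0)>0$.

**Lemma 3** *For all $g,W>0$, $\ \varphi(g)\psi(W)\ge(K+kd)g-kW$.*

*Proof.* The function $\psi$ is strictly convex, and $-\psi'(W)=\alpha\psi(W)/(e^W-1)$ decreases from $\infty$ to $0$. For fixed $g$, the minimum $Y(g)$ of $\varphi(g)\psi(W)+kW$ is therefore attained at the unique $W=W(g)$ satisfying
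$$\alpha\varphi(g)\psi(W)=k(e^W-1).$$
The function $W(g)$ is smooth and increases strictly from $0$ to $\infty$. At $W=W(g)$ we have
$$Y(g)=\frac k\alpha(e^W-1)+kW,\qquad Y'(g)=\varphi'(g)\psi(W)=k(e^W-1)+\alpha\psi(W).$$
Thus $Y(0+)=0$, and $Y'(g)$ is a strictly convex function of $W(g)$.

Let $h(g)=Y(g)-(K+kd)g$. The choice of $k$ gives $W(g_0)=dg_0$, whence $h(g_0)=0$. The minimality of $g_0$ gives $\varphi'(g_0)\psi(dg_0)-kd=K$, whence $h'(g_0)=0$.

By Rolle's theorem, $h'$ has another zero $g_1\in(0,g_0)$. By strict convexity in $W$, it is negative on $(g_1,g_0)$ and positive outside $[g_1,g_0]$. Since $h(0+)=h(g_0)=0$, we get $h\ge0$. ∎

*Proof of Theorem 2.* Let $U$ take values in $[1,M]$, with $\Pr(U>u)=u^{-\alpha}$ for $1\le u<M$. Then $\mathbb E\,U^\alpha=1+\alpha\ln M$.

Consider a $d$-schedule with $\tau(M)<\infty$. Discard the records of length less than 1, and stop at the first record of length at least $M$. Number the remaining ones $1,\dots,m$, and add 1 to all their endpoints, so that $a_j\ge1$. Put
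$$g_j=\ln(b_{j+1}/b_j),\qquad W_j=\ln(b_j/a_j).$$
Summation by parts gives
$$\mathbb E(\tau(U)+1)^\alpha=b_1^\alpha+\sum_{j<m}\frac{b_{j+1}^\alpha-b_j^\alpha}{x_j^\alpha}
=b_1^\alpha+\sum_{j<m}\varphi(g_j)\psi(W_j).$$

On each track, the intervals $(\ln a_j,\ln b_j)$ are disjoint and lie in $[0,\ln b_m]$. So $\sum_j W_j\le d\ln b_m$. Also $\sum_j g_j=\ln b_m-\ln b_1$ and $b_m\ge M$. By Lemma 3,
$$\mathbb E(\tau(U)+1)^\alpha\ge K\ln b_m+b_1^\alpha-(K+kd)\ln b_1\ge K\ln M-O(1),$$
where the constant depends only on $d$ and $\alpha$.

By Minkowski's inequality, every schedule therefore satisfies
$$(\mathbb E\,\tau(U)^\alpha)^{1/\alpha}\ge\big(C(d,\alpha)-o(1)\big)(\mathbb E\,U^\alpha)^{1/\alpha}$$
as $M\to\infty$, uniformly in the schedule. Schedules can be rescaled, so the same holds for $U/M$. Lemma 2 now shows that $C(d,\alpha)$ is optimal. An additive constant disappears on dividing by $\ln n$.

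Finally, suppose a bound $\kappa_q\le c\,\kappa_p+\text{const}$ can always be achieved. Taking norms gives $c\ge C(d,\alpha)$ for every $\alpha$. For $0<\delta<1$,
$$\frac{r^\alpha-1}{\alpha\ln r}=\int_0^1r^{\alpha\theta}d\theta\ge\delta\,r^{\alpha(1-\delta)},$$
so $C(d,\alpha)\ge\delta^{1/\alpha}c_d^{1-\delta}$. Letting $\alpha\to\infty$ and then $\delta\to0$ gives $c\ge c_d$. ∎

In particular, the ordinal rule of Corollary 1 already has the best possible exponent. Knowing the numerical values of $p$ does not improve it.

### 4.3 The Kullback–Leibler Distance to the Class

When the entropy is large, an additive bound is more informative.

**Theorem 3** *Every $p$ on $n$ states satisfies*
$$B_d(p)-H(p)\le\frac{\ln n}{2d}+\ln(2d).$$
*For fixed $d$, the supremum of $B_d(p)-H(p)$ over distributions on at most $n$ states is $(\frac1{2d}+o(1))\ln n$. The same holds for mixtures of $d$ big-stepped distributions.*

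*Proof.* Put $N=\ln n$, and draw $\theta$ uniformly in $[0,1)$. For $i=0,\dots,d-1$, give track $i$ a first step ending at $(i+\theta)N/d$. Give track $0$ a second step, of length $N$.

For $u\in[0,N]$, $\tau(u)$ is at most the first point of the grid $\{(i+\theta)N/d:0\le i\le d\}$ that is at least $u$. Its mean is therefore at most $u+N/(2d)$. Apply Lemma 1, use $\ln\rho\le\kappa_p$, and average over $\theta$. This gives the upper bound.

For the lower bound, let $U$ be uniform on $(0,1]$. Take the records of a schedule, up to the first of length at least 1. Put $y_j=\min(x_j,1)$ and $\delta_j=y_j-y_{j-1}$, so that $\sum_j\delta_j=1$. Then
$$\mathbb E(\tau(U)-U)=\sum_j\delta_j\big(b_j-y_j+\delta_j/2\big).$$
Now $b_j-y_j\ge a_j$, and $a_j$ is at least the sum of the $\delta_i$ over the earlier records of the same track. So each track contributes at least half the square of the sum of its $\delta_j$. By the Cauchy–Schwarz inequality, the total is at least $1/(2d)$. Apply Lemma 2 with $\alpha=1$. ∎

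### 4.4 The Complete Trade-Off for Big-Stepped Probabilities

For $d=1$, the bounds $eH(p)$ and $H(p)+\frac12\ln n+\ln 2$ belong to a continuous family. Given $0<\mu<e$, let $f$ be the continuous solution of
$$f(v)=1\quad(v\le0),\qquad f'(v)=-f(v-1)/\mu\quad(v>0).$$
Explicitly, with $x_+=\max(x,0)$,
$$f(v)=1+\sum_{i\ge1}\Big(-\frac1\mu\Big)^i\frac{(v-i+1)_+^i}{i!}.$$

This function has a zero. The fact is classical (see Győri and Ladas 1991), and we recall the argument. If $f$ stayed positive, it would be nonincreasing, and for $v>0$ we would have
$$f(v)\ge f(v)-f(v+\tfrac12)\ge f(v-\tfrac12)/(2\mu).$$
So $z(v)=f(v-1)/f(v)$ would be bounded and at least 1. For $v\ge1$ it satisfies $\ln z(v)=\mu^{-1}\int_{v-1}^vz$. Its lower limit $\ell$ would then satisfy $\ln\ell\ge\ell/\mu$, which forces $\mu\ge e$.

Let $\sigma$ be the first zero of $f$. Then $f$ decreases strictly from 1 to 0 on $[0,\sigma]$. Put
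$$\beta(\mu)=\int_{\sigma-1}^{\sigma}f(v)\,dv.$$

**Theorem 4** *For $0<\mu<e$, every $p$ on $n$ states satisfies*
$$B_1(p)\le\mu H(p)+\beta(\mu)\ln n+\ln2.$$
*For fixed $\mu$, the supremum of $B_1(p)-\mu H(p)$ over distributions on at most $n$ states is $(\beta(\mu)+o(1))\ln n$.*

For instance, $\beta(\mu)=1-\mu/2$ for $\mu\le1$, and $\beta(2)\approx0.081$.

*Proof. Upper bound.* We sample $f$ at randomly shifted integers, as with the bidding functions of Degryse et al. (2026). Put $N=\ln n$, and draw $\theta$ uniformly in $[0,1)$. Use one track, with successive step lengths $Nf(\sigma-\theta-i)$ for $i=0,1,\dots$, stopping at the first step of length $N$.

Write $u\in[0,N]$ as $Nf(t)$, with $t\in[0,\sigma]$. The steps up to the first one of length at least $u$ are those with $\sigma-\theta-i>t-1$. Hence
$$\mathbb E\,\tau(u)=N\int_{t-1}^{\sigma}f=N\beta(\mu)+N\int_t^\sigma f(v-1)\,dv=N\beta(\mu)+\mu u.$$
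Apply Lemma 1 and average over $\theta$.

*Lower bound.* The hard distribution is obtained by reflecting $f$. Put $\gamma(v)=f(\sigma-v)$ for $v\ge0$. This function is nondecreasing, vanishes at 0, and equals 1 on $[\sigma,\infty)$. On $(0,\sigma)$ it satisfies $\gamma'(v)=\gamma(v+1)/\mu$. Define $U$ by
$$\Pr(U>f(v))=\gamma(v)\qquad(0\le v\le\sigma).$$
Then
$$\mu\,\mathbb E\,U=-\mu\int_0^\sigma\gamma(v)f'(v)\,dv=\int_0^\sigma f(v-1)\gamma(v)\,dv. \tag{3}$$

Let $\Phi=0$ on $[-1,0]$, and let $\Phi(t)=-\int_0^tf'(v)\gamma(v+1)\,dv$ on $[0,\sigma]$. On $(0,\sigma)$ we also have $\Phi'(v)=f(v-1)\gamma'(v)$. It follows that
$$\Phi(v)=\Phi(v-1)+f(v-1)\gamma(v)\qquad(0\le v\le\sigma), \tag{4}$$
since both sides vanish at 0 and have the same derivative, except possibly at $v=1$.

Fix $v\in[0,\sigma]$. On $[-1,\sigma]$, the function $t\mapsto f(t)\gamma(v)+\Phi(t)$ has derivative $f'(t)(\gamma(v)-\gamma(t+1))$ for $t\neq0$. It is therefore minimal at $t=v-1$. By (4),
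$$f(t)\gamma(v)\ge\Phi(v)-\Phi(t)\qquad(0\le t,v\le\sigma). \tag{5}$$

Take the records of a one-track schedule, up to the first of length at least 1. Write $\min(x_j,1)=f(v_j)$, with $\sigma=v_0>\dots>v_m=0$. Since $b_j\ge f(v_1)+\dots+f(v_j)$, inequality (5) gives
$$\mathbb E\,\tau(U)\ge\sum_{j=1}^mf(v_j)\gamma(v_{j-1})\ge\Phi(\sigma).$$

It remains to evaluate $\Phi(\sigma)$. Integrating (4) over $[0,\sigma]$ and using (3), we get $\int_{\sigma-1}^\sigma\Phi=\mu\,\mathbb E\,U$. On $[\sigma-1,\sigma]$ we have $\gamma(t+1)=1$, so $\Phi(t)=\Phi(\sigma)-f(t)$. Therefore
$$\Phi(\sigma)=\mu\,\mathbb E\,U+\beta(\mu).$$
Lemma 2 with $\alpha=1$ completes the proof. ∎

## 5 Conclusion

We have quantified the cost of assuming that uncertainty is organized by orders of magnitude. Linear big-stepped probabilities can be exponentially worse than the distribution they replace. Once ties are allowed, as under COM, the surprise of every state can be kept within a factor 4, or the mean surprise within a factor $e$. Neither factor can be lowered, and the first is attained, up to an additive constant, from the ordering of states alone. Partial orderings of width $d$ reduce both factors towards 1, and divide the asymptotic worst-case divergence by $d$. The analogue of the complete trade-off of Theorem 4 for $d\ge2$ remains open.
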